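\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}[section]
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\bbR{\mathbb{R}}
\def\eps{\varepsilon}
\def\rmax{\rho^{\rm max}}
\def\iid{\stackrel{\rm iid}{\sim}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}

\begin{document}

\title{Distribution-Free Tests for Sparse Mixtures with Effects of Both Signs:\\ Analytic and Shape-Constrained Nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of a sparse mixture when the null distribution is unknown and the effects may have either sign. Symmetry of the null no longer suffices, and Arias-Castro and Wang left open whether a distribution-free test can match the higher criticism. The answer depends on the class of nulls over which the level is guaranteed. For the normal mixture with a fraction $n^{-\beta}$ of effects of a common magnitude, $1/2<\beta<1$, we find the exact detection boundary over two scales of nonparametric classes. If the tails of the log-density extend analytically, with polynomial growth, to a sector of half-angle $\theta$, the known-null boundary is attainable if and only if
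\[
\beta\ \ge\ \frac12+\frac1{2\pi}\int_0^{\pi/2}(\cos t)^{4\theta/\pi}\,{\rm d}t .
\]
This threshold decreases from $3/4$ to $1/2$ as $\theta$ grows, and is $5/8$ for a half-plane. Over log-concave nulls the boundary is that of the max test, and we also find it for each weaker power-concavity constraint, down to unimodality. Finally, one test, valid over nulls that are analytic in sectors of every angle, attains the sparsity exponent of the likelihood ratio test in all sparse generalized Gaussian location mixtures whose effects are at most of the order of the largest null observation. None of the tests assumes symmetry, and their levels hold in finite samples.
\end{abstract}

\section{Introduction}

A few weak effects among many measurements are hard to detect, and harder still when the distribution of the noise is unknown. Given real observations $X_1,\dots,X_n$, we formalize the problem as testing
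\begin{align*}
H_0^n:\quad & X_1,\dots,X_n\ \iid\ F \ \text{ for some } F\in\cF;\\
H_1^n:\quad & X_1,\dots,X_n\ \iid\ P_n:=(1-\eps_n)F_0+\eps_nG_n .
\end{align*}
The class $\cF$ expresses what we are willing to assume about the noise. The actual noise distribution is $F_0$, while $\eps_n$ and $G_n$ are the fraction and the distribution of the affected observations. In a gene expression study, for instance, some genes are up-regulated, others are down-regulated, and the scores of the rest often fail to follow their theoretical distribution \citep{efron}.

\citet{acw} took $\cF$ to be the continuous distributions symmetric about zero. For positive effects, they showed that their CUSUM sign test has the same detection boundary as the likelihood ratio test (LRT) in sparse generalized Gaussian mixtures. That test uses the left tail of the sample as a control for the right tail. In their Section~5.2 they turn to effects of both signs, where this control is lost, and raise the possibility that no distribution-free test is optimal there.

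Over the symmetric class this is certainly so, because $P_n$ may itself be symmetric. The substance of the question is whether another nonparametric assumption can replace symmetry, and how strong it must be. We answer this for two standard kinds of assumption, smoothness and shape.

A test is \emph{distribution-free over $\cF$} at level $\alpha$ if it rejects with probability at most $\alpha$ under every $F\in\cF$. It is \emph{asymptotically powerful} if its level tends to $0$ and its power against $P_n$ tends to $1$. We say that $\cF$ \emph{hides} the mixture if there are $F_n\in\cF$ such that the total variation distance between $F_n^{\otimes n}$ and $P_n^{\otimes n}$ tends to $0$. The power of any distribution-free test then exceeds its level by at most $o(1)$.

\subsection{A benchmark: the two-sided normal mixture model}

Our main benchmark is
\begin{equation}\label{model}
P_n=(1-\eps_n)\,\cN(0,1)+\eps_n\big[\lambda\,\cN(\mu_n,1)+(1-\lambda)\,\cN(-\mu_n,1)\big],
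\end{equation}
where
\[
\eps_n=n^{-\beta},\qquad \mu_n=\sqrt{2r\log n},
\]
and $\beta\in(1/2,1)$, $r\in(0,1)$ and $\lambda\in[0,1]$ are fixed. The case $\lambda=1/2$ is the model in which \citet{acw} pose their question. Define
\[
\rmax(\beta)=\big(1-\sqrt{1-\beta}\big)^2,\qquad
\rho^*(\beta)=\begin{cases}\beta-1/2,& 1/2<\beta<3/4,\\ \rmax(\beta),& 3/4\le\beta<1.\end{cases}
\]
When the null is known to be $\cN(0,1)$, the LRT is asymptotically powerful if $r>\rho^*(\beta)$, and the hypotheses merge if $r<\rho^*(\beta)$. See \citet{ingster} and \citet{dj}, and \citet{caiwu} for general effect distributions. The max test, based on $\max_i|X_i|$, has boundary $\rmax$. It is therefore optimal in the very sparse regime $\beta\ge3/4$, but not in the moderately sparse regime $\beta<3/4$.

\subsection{The higher criticism and unknown nulls}

The higher criticism of \citet{dj} attains $\rho^*$ without knowing $(\beta,r)$. It does need the null distribution, as do its extensions to general mixtures \citep{caiwu,ditzhaus} and the scan test of \citet{acy}.

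Earlier ways of dispensing with a known null, other than symmetry, use a parametric family or additional data. \citet{laurent} allow an unknown location. \citet{dhj} and \citet{stoepker} use repeated measurements of each unit, and \citet{huang} uses a control sample. In multiple testing, \citet{rv} determine when a Gaussian null with unknown mean and variance can be learned from the sample. The nonparametric methods of \citet{acc} and \citet{xiang} again rely on symmetry and on effects of one sign.

Closer to our shape-constrained results, \citet{walther} proposed detecting mixing by testing log-concavity, and \citet{acj} estimate a symmetric, monotone or log-concave background component. Those works do not address the sparse detection boundary. To our knowledge it has not been determined for any of the classes studied here.

\subsection{A testing procedure: the best-fit scan test}

Let $N(I)$ be the number of observations in an interval $I$, and set
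\[
\Delta(F)=\sup_I\Big|\sqrt{N(I)}-\sqrt{nF(I)}\Big|,\qquad c_n=2+2\sqrt{\log n}.
\]
The \emph{best-fit scan test over $\cF$} rejects when $\inf_{F\in\cF}\Delta(F)>c_n$. It checks whether a confidence set meets $\cF$, a classical principle \citep[see, e.g.,][]{donoho}. It makes no reference to the normal distribution or to the alternative.

\begin{prp}\label{prp:level}
For a sample of size $n\ge2$ from any distribution $F$, we have $\P(\Delta(F)>c_n)\le1/n$. Hence the best-fit scan test is distribution-free over $\cF$ at level $1/n$.
\end{prp}

\noindent{\bf Main result.} In model \eqref{model}, for each class in the following table, the best-fit scan test is asymptotically powerful when $r$ is above the stated boundary, and the class hides the mixture when $r$ is below it. The analytic classes, the curve $\rho_\theta$ and the threshold $\beta_\theta$ are defined in Section~\ref{sec:analytic}.

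\begin{center}
\begin{tabular}{l|c|c}
Class of nulls & Boundary & Equal to $\rho^*(\beta)$\\ \hline
unimodal & $\beta$ & never\\
log-concave & $\rmax(\beta)$ & iff $\beta\ge3/4$\\
tails analytic in a half-plane & $\rho_{\pi/2}(\beta)$ & iff $\beta\ge5/8$\\
tails analytic in a sector of half-angle $\theta$ & $\rho_\theta(\beta)$ & iff $\beta\ge\beta_\theta$\\
tails analytic in sectors of every angle & $\rho^*(\beta)$ & always
\end{tabular}
\end{center}

The suspicion of Arias-Castro and Wang is thus correct, in part of the sparse regime, for each of these shape constraints and each finite angle. It fails for the last class, and the optimality there extends well beyond the normal model.

\subsection{Content}

Section~\ref{sec:analytic} treats nulls with analytic tails, and Section~\ref{sec:shape} treats shape constraints. Section~\ref{sec:discussion} is a brief discussion. The lower bounds are proved in Appendix~\ref{sec:lower} and the performance bounds in Appendix~\ref{sec:perf}.

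\subsection{Notation}

Limits are as $n\to\infty$. We write $L=\log n$, and often $\eps,\mu$ for $\eps_n,\mu_n$. Densities are denoted by the corresponding lower-case letters, and $\phi$ is the standard normal density. We use $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$.

The squared Hellinger distance $H^2(F,G)=\int(\sqrt f-\sqrt g)^2$ is convex in each argument. Samples of size $n$ from $F_n$ and $G_n$ merge in total variation if and only if $nH^2(F_n,G_n)\to0$. They separate completely if and only if $nH^2(F_n,G_n)\to\infty$.

For $\theta>0$, let $S_\theta=\{z\ne0:|\arg z|<\theta\}$. When $\theta>\pi$, this sector lies on the Riemann surface of the logarithm. In all cases, a function on $S_\theta$ is analytic if it is an analytic function of $\log z$ on the strip $|\operatorname{Im}\log z|<\theta$.

\section{Nulls with analytic tails}\label{sec:analytic}

For $\theta>0$ and $M\ge3$, let $\cA(\theta,M)$ be the class of densities $f$ such that each of the functions $\log f(x)$ and $\log f(-x)$, $x>M$, extends analytically to $S_\theta\cap\{|z|>M\}$, with
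\[
|\log f(\pm z)|\le|z|^M .
\]
The two tails need not be related, and nothing is assumed on $[-M,M]$. We also set
\[
\cA(\infty,M)=\bigcap_{\theta>0}\cA(\theta,M+\theta).
\]

The angle $\theta$ is a radius of analyticity on the logarithmic scale. For $M$ large enough, a skew-normal density belongs to $\cA(\theta,M)$ when $\theta<\pi/4$, and a logistic density does when $\theta<\pi/2$. Generalized Gaussian and Student densities, with any location and scale, belong to $\cA(\infty,M)$ for $M$ large enough. Even the tails of this last class form an infinite-dimensional family. For example, one may add $\int_0^1x^a\,\nu({\rm d}a)$ to a tail of the normal log-density, for any small signed measure $\nu$.

The value of $M$ does not affect the results. From now on, $(M_n)$ is any sequence with
\[
3\le M_n=O(\log\log n).
\]
If $M_n\to\infty$, the level guarantee eventually covers each fixed density in $\bigcup_M\cA(\theta,M)$.

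\subsection{Sectors of finite angle}

Let $U$ be uniform on $(0,\pi/2)$, and define
\begin{equation}\label{V}
Y=(\cos U)^{4\theta/\pi},\qquad b=\E Y,\qquad V(q)=-\frac12\E\Big(1-\frac{qY}{b}\Big)_+\quad(q\ge0).
\end{equation}
These depend on $\theta$, and we write $V_\theta$ when needed. Put $\beta_\theta=1/2+b/4$ and
\begin{equation}\label{rho}
\rho_\theta(\beta)=
\begin{cases}
\displaystyle\max_{q\ge b}\Big(\sqrt q-\sqrt{q-\beta-V(q)}\Big)^2,& 1/2<\beta<\beta_\theta,\\[2mm]
\rho^*(\beta),&\beta_\theta\le\beta<1.
\end{cases}
\end{equation}

\begin{thm}\label{thm:sector}
Consider model \eqref{model}, and fix $0<\theta<\infty$.
\begin{itemize}
\item[(i)] If $r>\rho_\theta(\beta)$, the best-fit scan test over $\cA(\theta,M_n)$ is asymptotically powerful.
\item[(ii)] If $r<\rho_\theta(\beta)$, then $\cA(\theta,3)$ hides the mixture. The hiding densities $f_n$ can be chosen so that $\log(f_n/\phi)$ and each of its derivatives tend to $0$ uniformly on $\bbR$. In particular, they are log-concave for large $n$.
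\item[(iii)] For $\beta<\beta_\theta$, we have $\rho^*(\beta)<\rho_\theta(\beta)\le\rmax(\beta)$. For every $\beta$, $\rho_\theta(\beta)\to\rmax(\beta)$ as $\theta\to0$.
\end{itemize}
\end{thm}

Here is the intuition. Near $x=\sqrt{2q\log n}$ there are about $n^{1-q}$ observations, so local counts determine $\log f(x)$ to within $n^{(q-1)/2}$. Analyticity also allows extrapolation from smaller values of $x$, and the precision becomes $n^{V(q)}$. There is no gain for $q\le b$, and a polynomial gain for $q>b$. In the moderately sparse regime, the evidence used by the higher criticism lies at $q=4r$. On the boundary $r=\beta-1/2$, the condition $4r\ge b$ is exactly $\beta\ge\beta_\theta$.

The function $V$ solves an obstacle problem of the kind studied in potential theory with external fields \citep{st}. We represent it as an average of harmonic measures, an idea found in \citet{br}. For the stability of analytic extrapolation from data with a uniform error level, see \citet{dt}. In our problem the error level varies with $x$, and the main step is to pass from the extrapolation error to the detection boundary. This is done in both directions through a first-order differential equation.

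Parts (ii) and (iii) also show that finite smoothness does not help. Fix $k$ and $\eta>0$. Any class that contains all densities $\phi e^h$ with $\max_{j\le k}\|h^{(j)}\|_\infty\le\eta$ hides the mixture whenever $r<\rmax(\beta)$.

\medskip
\noindent{\em The half-plane.} When $\theta=\pi/2$, we have $b=1/2$, $\beta_\theta=5/8$ and
\[
V(q)=\frac1\pi\Big[(q-1)\arcsin\frac1{\sqrt{2q}}-\frac{\sqrt{2q-1}}2\Big],\qquad q\ge\frac12 .
\]
The boundary has three pieces, which meet at $\beta=5/8$ and $\beta=3/4$. For the slit plane, $\theta=\pi$, the first transition moves to $19/32$.

\subsection{Sectors of every angle}

As $\theta\to\infty$, $\beta_\theta\to1/2$. In the limit nothing is lost, and this requires neither normal noise nor effects of a common magnitude.

\begin{thm}\label{thm:all}
Let $F_0$ have a continuous positive density that belongs to $\cA(\infty,M)$ for some $M$ and satisfies $-\log f_0(x)\asymp|x|^\gamma$ as $|x|\to\infty$, for some $\gamma>0$. Let $G_n=F_0*\nu_n$, where $\nu_n$ is any distribution on $[-A(\log n)^{1/\gamma},A(\log n)^{1/\gamma}]$ and $A$ is fixed. Suppose that the LRT of $F_0$ against $(1-n^{-\beta'})F_0+n^{-\beta'}G_n$ is asymptotically powerful. Then, for every $\beta\in(1/2,\beta')$, the best-fit scan test over $\cA(\infty,M_n)$ is asymptotically powerful against $(1-n^{-\beta})F_0+n^{-\beta}G_n$.
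\end{thm}

\noindent{\em Generalized Gaussian mixture model.} Take $f_0(x)\propto\exp(-|x|^\gamma/\gamma)$, with effects $\pm(\gamma r\log n)^{1/\gamma}$ in any fixed proportions. The known-null boundary of \citet{dj} is continuous in $\beta$. By Theorem~\ref{thm:all}, a single distribution-free test therefore attains it for every $\gamma>0$ and every $\beta\in(1/2,1)$. This is the two-sided counterpart of the sparse-regime optimality of the CUSUM sign test.

\section{Classical shape constraints}\label{sec:shape}

Let $\cS_0$ be the log-concave densities and $\cS_\infty$ the unimodal densities. For $0<s<\infty$, let $\cS_s$ be the densities $f$ for which $f^{-s}$ is convex, with $0^{-s}=\infty$. These are the $(-s)$-concave densities \citep{borell}. The classes increase with $s$, and they fix neither a center nor a scale.

\begin{thm}\label{thm:shape}
Consider model \eqref{model}. Fix $s\in[0,\infty]$ and let
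\[
\rho^{\rm shape}_s(\beta)=\rmax(\beta)\ \vee\ \beta\sqrt{\frac s{1+s}},
\]
where $s/(1+s)=1$ when $s=\infty$.
\begin{itemize}
\item[(i)] If $r>\rho^{\rm shape}_s(\beta)$, the best-fit scan test over $\cS_s$ is asymptotically powerful.
\item[(ii)] If $r<\rho^{\rm shape}_s(\beta)$, then $\cS_s$ hides the mixture.
\end{itemize}
\end{thm}

The log-density of the mixture bends upward where the effects begin to outnumber the nulls. The first term in the boundary requires this point to lie within the range of the data. The second requires the bend to be sharper than $\cS_s$ allows.

The boundary equals $\rho^*$ throughout the very sparse regime if and only if $s\le1/8$. The class $\cS_{1/8}$ contains all log-concave densities and all Student densities with at least seven degrees of freedom. No class $\cS_s$ reaches $\rho^*$ at any point of the moderately sparse regime.

\section{Discussion}\label{sec:discussion}

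\subsection{Uniform level and the value of symmetry}

It matters that the level is controlled uniformly over $\cF$. Consider applying the higher criticism only when the empirical distribution is within Kolmogorov distance $n^{-1/4}$ of $\cN(0,1)$. This test is asymptotically valid at each fixed null and attains $\rho^*$, but it offers no protection against slightly non-normal noise. Our definition excludes such devices.

The boundaries above do not depend on $\lambda$. When $\lambda=1$, the CUSUM sign test attains $\rho^*$ over all continuous symmetric nulls. For positive effects and $\beta<\beta_\theta$, symmetry is thus worth more than log-concavity and analyticity in $S_\theta$ combined.

\subsection{Beyond the normal mixture model}

Theorems~\ref{thm:sector} and~\ref{thm:shape} concern model \eqref{model} only. For finite $\theta$, our proof uses the exponential form of the normal likelihood ratio, and we do not know the exact boundary for other generalized Gaussian mixtures. We have not treated the dense regime. The results describe what is statistically possible: we give no algorithm for the minimization over the analytic classes, and the asymptotics may set in slowly.

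\appendix
\numberwithin{equation}{section}

\section{Lower bounds}\label{sec:lower}

In both appendices we write $x_q=\sqrt{2qL}$ and
\[
T(x)=\eps e^{\mu x-\mu^2/2},\qquad W(x)=n^{-1/2}e^{x^2/4}.
\]
These measure the relative signal and the relative noise at $x$. We have $T(x_q)=n^{\ell(q)}$ and $W(x_q)=n^{w(q)}$, where
\[
\ell(q)=2\sqrt{rq}-r-\beta,\qquad w(q)=(q-1)/2 .
\]
In model \eqref{model},
\begin{equation}\label{ratio}
p_n(x)/\phi(x)=1-\eps+\lambda T(x)+(1-\lambda)T(-x),\qquad\text{with }T(-x)\le\eps\text{ for }x\ge0 .
\end{equation}

\subsection{The exponents, and proof of Theorem~\ref{thm:sector}(iii)}

We use three elementary facts. First, $\ell(1)$ has the sign of $r-\rmax(\beta)$. Second, $\ell-w$ increases strictly up to $q=4r$, where it equals $r+1/2-\beta$, and then decreases strictly. Third, since $0\le Y\le1$ and $\E Y=b$, we have $V=w$ on $[0,b]$ and $-1/2\le V\le w\wedge0$ everywhere.

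\begin{lem}\label{lem:exp}
\begin{itemize}
\item[(a)] If $\beta<\beta_\theta$ and $r<\rho_\theta(\beta)$, then $4r<b$, $\ell(1)<0$, and $\ell(q)<V(q)$ for some $q\ge b$.
\item[(b)] If $\beta<\beta_\theta$, then $\rho_\theta(\beta)>\beta-1/2$.
\item[(c)] If $r>\rho_\theta(\beta)$, then $r>\beta-1/2$ and $\ell>V$ on $[4r,\infty)$.
\item[(d)] If $\ell(1)\le0$, then $2\ell\le w$ on $[0,1]$. The inequality is strict if $\ell(1)<0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $a=4\theta/\pi$. The variable $\cos U$ has an increasing density on $(0,1)$. Rescaling the integral therefore gives $\E[Y;\cos U<c]\le c^{a+1}b$ for $c\le1$, so that $\E[Y;v^2Y<1]\le b/v^2$ for $v\ge1$. The function $2V(bv^2)+1=\E(1\wedge v^2Y)$ equals $b$ at $v=1$, and its derivative for $v\ge1$ is $2v\E[Y;v^2Y<1]\le2b$. Hence
\[
V(q)\le\sqrt{bq}-(1+b)/2,\qquad q\ge b .
\]
Since $y\mapsto\sqrt{yq}-y/2$ increases on $(0,q]$, it follows that
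\begin{equation}\label{tangent}
\ell(q)-V(q)\ge r+1/2-\beta\qquad\text{whenever } b\le4r\le q .
\end{equation}

Suppose $\beta<\beta_\theta$, and let $R(q)$ be the quantity maximized in \eqref{rho}. For $q\ge b$ we have $0<q-\beta-V(q)<q$. So $R$ is continuous and positive, and it tends to $0$ at infinity. Its maximum is thus attained. Writing $\ell(q)=q-\beta-(\sqrt q-\sqrt r)^2$, we see that
\begin{equation}\label{sign}
\ell(q)-V(q)\ \text{ has the sign of }\ r-R(q),\qquad\text{for } r\le b/4,\ q\ge b .
\end{equation}
Taking $r=b/4$ in \eqref{tangent} and \eqref{sign} gives $\rho_\theta(\beta)<b/4$.

(a) We have just seen that $4r<b$, and \eqref{sign} provides $q\ge b$ with $\ell(q)<V(q)$. If $q\ge1$, then $\ell(1)\le\ell(q)<0$. If $q<1$, then $\ell(1)=(\ell-w)(1)\le(\ell-w)(q)<0$.

(b) At $r=\beta-1/2<b/4$, the function $\ell-w$ is negative except at $4r$. So $\ell(b)<w(b)=V(b)$, and \eqref{sign} gives $R(b)>\beta-1/2$.

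(c) The first claim follows from (b) and $\rho^*(\beta)\ge\beta-1/2$. If $4r\ge b$, the second follows from \eqref{tangent}. If $4r<b$, then $\beta<\beta_\theta$, and \eqref{sign} gives $\ell>V$ on $[b,\infty)$. This extends to $[4r,b]$, where $\ell-V=\ell-w$ is decreasing.

(d) The maximum of $2\ell-w$ on $[0,1]$ is at $q=16r\wedge1$. It equals $2\ell(1)$ if $r\ge1/16$, and $6r+1/2-2\beta<0$ otherwise.
\end{proof}

Parts (a) and (b) give the inequalities in Theorem~\ref{thm:sector}(iii). As $\theta\to0$, we have $b\to1$ and $V(1)\to0$. For $\beta<3/4$, it follows that eventually $\beta<\beta_\theta$, and that $\rho_\theta(\beta)\ge R(1)\to\rmax(\beta)$. For $\beta\ge3/4$, $\rho_\theta(\beta)=\rmax(\beta)$ for all $\theta$. This proves Theorem~\ref{thm:sector}(iii).

\subsection{An extremal function}

For $a>0$, the map $y_a(u)=(\sqrt a/u)^{\pi/(2\theta)}$ sends $S_\theta$ conformally onto the right half-plane, and the segment $(0,\sqrt a]$ onto $[1,\infty)$. With the principal branch of $\arccos$, let
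\[
\omega_a(u)=1-\frac2\pi\operatorname{Re}\arccos y_a(u).
\]
This function is continuous, takes values in $[0,1]$, and vanishes on the two edges of the sector. It equals $1$ on the segment and is harmonic off it. On the positive axis, $\omega_a(\sqrt q)=\P(qY<a)$. Comparing with \eqref{V}, we obtain
\begin{equation}\label{average}
V(q)=\mathcal V(\sqrt q),\qquad\text{where}\quad\mathcal V(u):=-\frac1{2b}\int_0^b\omega_a(u)\,{\rm d}a .
\end{equation}

\begin{lem}\label{lem:B}
For each integer $J\ge1$ and each $n$, there is an analytic function $B$ on $S_\theta$ with $|B|\le1$ and
\[
0\le B(x_q)\le n^{V(q)}\quad(q>0),\qquad B(x_q)\ge4^{-J}n^{V(q)-1/(2J)}\quad(q\ge b).
\]
\end{lem}

\begin{proof}
We use an analogue of the Chebyshev polynomials. With $m=L/(4J)$, let
\[
C_a(u)=e^{-m}\cosh\Big(\frac{2m}\pi\arccos y_a(u)\Big).
\]
The boundary values of $\arccos$ on the two sides of $[1,\infty)$ are purely imaginary and opposite. As $\cosh$ is even, $C_a$ is continuous across the segment, and hence analytic on $S_\theta$ by Morera's theorem. It is real on the positive axis. Moreover $|C_a|\le e^{-m\omega_a}$ on $S_\theta$, and $C_a\ge\frac12e^{-m\omega_a}$ on $[\sqrt a,\infty)$. Set
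\[
B(z)=\prod_{j=1}^JC_{jb/J}\big(z/\sqrt{2L}\big)^2 .
\]
Since $\omega_a(\sqrt q)\in[0,1]$ is nondecreasing in $a$, the Riemann sum $J^{-1}\sum_j\omega_{jb/J}(\sqrt q)$ lies between $-2V(q)$ and $-2V(q)+1/J$. The bounds follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sector}(ii)}

If $\beta\ge\beta_\theta$, then $r<\rho^*(\beta)$ and we take $f_n=\phi$. The hypotheses merge for $\lambda\in\{0,1\}$ \citep{ingster,dj}, and for all $\lambda$ by convexity of $H^2$.

Assume $\beta<\beta_\theta$. By Lemmas~\ref{lem:exp}(a), \ref{lem:exp}(d) and~\ref{lem:B}, we can fix $q_2>q_1\ge b>4r$, an integer $J$, and $\delta\in(0,\beta-1/2)$ such that, for large $n$,
\begin{equation}\label{choice}
T\le n^{-\delta}B\ \text{ on }[x_{q_1},x_{q_2}],\qquad T^2\le n^{-\delta}W\ \text{ on }[0,\sqrt{2L}] .
\end{equation}
Note also that $B\le W$ and $\eps\le n^{-\delta}W$ on $(0,\infty)$. We will approximate $T$, to within much less than $W$, by a function that is small on the whole sector.

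Expand $T=\sum_{k\ge0}T_k$, where $T_k(x)=\eps e^{-\mu^2/2}(\mu x)^k/k!$. The ratio $T_k/W$ increases on $(0,\sqrt{2k})$ and decreases afterward. Let $K=\lfloor q_1L\rfloor$, so that $\sqrt{2k}\le x_{q_1}$ exactly when $k\le K$.

\medskip
\noindent{\em Negligible terms.} We have $T_0\le\eps\le n^{-\delta}W$. The ratio $T/W$ decreases on $[x_{q_1},\infty)$, so by \eqref{choice} it is at most $n^{-\delta}$ there. The ratio $\sum_{k>K}T_k/W$ increases on $(0,x_{q_1}]$ and never exceeds $T/W$. Therefore
\[
\sum_{k>K}T_k\le n^{-\delta}W\quad\text{on }(0,\infty).
\]

\noindent{\em Remaining terms.} For $1\le k\le K$, define
\[
Z_k=\int_{\sqrt{2k}}^\infty\frac{B(y)}{T_k(y)}\frac{{\rm d}y}y,\qquad
h_k(z)=\frac1{Z_k}\int_1^\infty B(tz)\,t^{-k-1}\,{\rm d}t,\quad z\in S_\theta .
\]
Since $0\le B\le1$ on the positive axis, $Z_k$ is finite, and \eqref{choice} gives $Z_k\ge\frac12n^\delta\log(q_2/q_1)$. The function $h_k$ is analytic, with $|h_k|\le1/Z_k$. For $x>0$, the substitution $y=tx$ gives
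\[
T_k(x)-h_k(x)=\frac{T_k(x)}{Z_k}\int_{\sqrt{2k}}^x\frac{B(y)}{T_k(y)}\frac{{\rm d}y}y .
\]
For $y$ between $\sqrt{2k}$ and $x$, we have $B(y)/T_k(y)\le W(y)/T_k(y)\le W(x)/T_k(x)$. Hence
\[
|T_k(x)-h_k(x)|\le W(x)\,\big|\log(x/\sqrt{2k})\big|/Z_k .
\]
With $h=\sum_{k=1}^Kh_k$, we conclude that
\[
|h|\le n^{-\delta+o(1)}\ \text{ on }S_\theta,\qquad |T-h|\le n^{-\delta+o(1)}W\ \text{ on }[1,\sqrt{2L}] .
\]

\noindent{\em The null density.} Fix a smooth $\chi:\bbR\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Let $\tilde h=\chi h$, extended by $0$ to the left. As $T\le e^2\eps$ on $[0,2]$, we have $|T-\tilde h|\le n^{-\delta+o(1)}W$ on $[0,\sqrt{2L}]$. Define
\[
\tilde f(x)=\phi(x)\exp\big(\lambda\tilde h(x)+(1-\lambda)\tilde h(-x)\big),\qquad f_n=\tilde f\Big/\!\int\tilde f .
\]
By Cauchy's estimates, $\tilde h$ and each of its derivatives tend to $0$ uniformly. On $S_\theta\cap\{|z|>3\}$, the extension of $\log f_n(\pm z)$ is $-z^2/2-\log\sqrt{2\pi}+o(1)$. So $f_n\in\cA(\theta,3)$ for large $n$, and $f_n$ has the stated properties.

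On $[0,\sqrt{2L}]$ we have $W\le1$ and $\tilde h^2\le2T^2+2(T-\tilde h)^2$. By \eqref{ratio} and \eqref{choice},
\[
|\tilde f-p_n|/\phi=O\big(|T-\tilde h|+\tilde h^2+\eps\big)\le n^{-\delta+o(1)}W
\]
there, and the same final bound holds on $[-\sqrt{2L},0]$. Since $p_n\ge\phi/2$ and $\phi W^2\le1/n$,
\[
\int_{|x|\le\sqrt{2L}}\big(\tilde f^{1/2}-p_n^{1/2}\big)^2\le\int_{|x|\le\sqrt{2L}}\frac{(\tilde f-p_n)^2}{p_n}\le n^{-1-2\delta+o(1)} .
\]
The mass of $\tilde f+p_n$ outside this interval is $O(n^{-1}L^{-1/2}+n^{\ell(1)-1})=o(1/n)$. Thus $\|\tilde f^{1/2}-p_n^{1/2}\|_2=o(n^{-1/2})$. Normalizing $\tilde f$ at most doubles this distance, so $nH^2(F_n,P_n)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:shape}(ii)}

If $r<\rmax(\beta)$, then $r<\rho_\theta(\beta)$ for small $\theta$, and Theorem~\ref{thm:sector}(ii) provides log-concave hiding densities.

Suppose instead that $r<\beta\sqrt{s/(1+s)}$. The classes are nested, so we may assume $0<s<\infty$. We show that $p_n$ itself belongs to $\cS_s$ for large $n$, that is,
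\begin{equation}\label{sconcave}
(\log p_n)''\le s\,[(\log p_n)']^2 .
\end{equation}
For any $\kappa>1$, the inequality of arithmetic and geometric means, applied to $\kappa-y=\kappa(1-y)+(\kappa-1)y$, gives
\begin{equation}\label{amgm}
\max_{0<y<1}\frac{y(1-y)}{(\kappa-y)^2}=\frac1{4\kappa(\kappa-1)} .
\end{equation}
Take $\kappa=(\beta+r)/(2r)>1$. The right-hand side is then $r^2/(\beta^2-r^2)<s$. Fix $\kappa'\in(1,\kappa)$ with $4s\kappa'(\kappa'-1)\ge1$.

By reflection it suffices to consider $x\ge0$. Let $y$ be the posterior probability at $x$ of the component with mean $\mu$. Then $y\le2T(x)$, while the component with mean $-\mu$ has posterior probability at most $2\eps$. Now $x+(\log p_n)'(x)$ and $1+(\log p_n)''(x)$ are the posterior mean and variance of the effect. So, for large $n$,
\[
-(\log p_n)'(x)\ge x-\mu y,\qquad(\log p_n)''(x)\le\mu^2y(1-y)-1/2 .
\]
If $x\le\kappa'\mu$, then $y\le2n^{-2r(\kappa-\kappa')}$ and the second derivative is negative. If $x\ge\kappa'\mu$, then $s(x-\mu y)^2\ge s\mu^2(\kappa'-y)^2\ge\mu^2y(1-y)$ by \eqref{amgm}. This proves \eqref{sconcave}. \qed

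\section{Performance bounds}\label{sec:perf}

\subsection{Proof of Proposition~\ref{prp:level}}

By the quantile transform we may assume that $F$ is uniform on $[0,1]$. Let $N$ be binomial with mean $m$. Chernoff's bound and the inequality $y\log(y/m)-y+m\ge(\sqrt y-\sqrt m)^2$ give $\P(|\sqrt N-\sqrt m|>t)\le2e^{-t^2}$. Apply this with $t=2\sqrt L$ to the $n(n+1)/2$ intervals with endpoints in $\{0,1/n,\dots,1\}$. The total failure probability is at most $(n+1)/n^3\le1/n$.

Any interval $I$ lies between two such intervals, the inner one possibly empty, whose expected counts are within $2$ of $nF(I)$. This adds at most $\sqrt2$ to the deviation. \qed

\subsection{Method for analyzing the test}

Under the alternative, $\Delta(P_n)\le c_n$ with probability at least $1-1/n$. If the test accepts on this event, some $F_n$ in the null class satisfies
\begin{equation}\label{fit}
\big|\sqrt{nF_n(I)}-\sqrt{nP_n(I)}\big|\le3c_n\quad\text{for all intervals }I,
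\end{equation}
and hence
\begin{equation}\label{fit2}
|F_n(I)-P_n(I)|\le6c_n\sqrt{P_n(I)/n}+9c_n^2/n .
\end{equation}
Condition \eqref{fit} does not involve the sample. So it suffices to assume that it holds along a subsequence and derive a contradiction. Each proof below does this.

We use the two-constants theorem \citep[Ch.~4]{ransford}. Let $g$ be analytic in a bounded domain and continuous up to the boundary. Suppose $|g|\le K$ everywhere and $|g|\le\sigma\le K$ on a part of the boundary that has harmonic measure $\omega$ at $z$. Then $|g(z)|\le\sigma^\omega K^{1-\omega}$.

\begin{lem}\label{lem:local}
Let $f$ and $g$ be analytic and bounded by $K$ in a disc of radius $\varrho\le1$ centered at $x\in\bbR$. Suppose $|\int_I(f-g)|\le\sigma\le K$ for every subinterval $I$ of the real diameter. Then, for an absolute constant $C$,
\[
|f^{(j)}(x)-g^{(j)}(x)|\le C\sigma\big(\log(2eK/\sigma)/\varrho\big)^{j+1},\qquad j=0,1 .
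\]
\end{lem}

\begin{proof}
The function $D(z)=\int_x^z(f-g)$ is bounded by $2K$ in the disc and by $\sigma$ on the diameter. In either half-disc, the semicircle has harmonic measure at most $(4/\pi)\arctan(|z-x|/\varrho)\le2|z-x|/\varrho$ at $z$. The two-constants theorem gives $|D|\le e\sigma$ within distance $\varrho/(2\log(2eK/\sigma))$ of $x$. Apply Cauchy's estimates to $D'(x)$ and $D''(x)$.
\end{proof}

Suppose $f\in\cA(\theta,M_n)$ and $x\asymp L^c$ for a fixed $c>0$. Then $|(\log f)'|\le n^{o(1)}$ within distance $1$ of $x$, by Cauchy's estimates. So $\log f$ varies by at most $1$ in a disc of radius $\varrho=n^{-o(1)}$ about $x$. Since $f$ is a probability density, $|f|\le e/\varrho$ in that disc. For such densities we may therefore use Lemma~\ref{lem:local} with
\begin{equation}\label{radius}
\varrho=n^{-o(1)},\qquad K=n^{o(1)} .
\end{equation}

\begin{lem}\label{lem:extra}
Suppose that, for each fixed $R>1$ and all large $n$, the function $u\mapsto g_n(\sqrt{2L}\,u)$ is analytic and bounded by $n^{o(1)}$ on $\Omega_R=\{1/R\le|u|\le R,\ |\arg u|\le\theta\}$. Suppose also that $|g_n(x_q)|\le n^{w(q)+o(1)}$, locally uniformly in $q\in(0,b]$. Then $|g_n(x_q)|\le n^{V(q)+o(1)}$, locally uniformly in $q\in(0,\infty)$.
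\end{lem}

\begin{proof}
The function $\mathcal V$ in \eqref{average} is continuous, at least $-1/2$, zero on the edges of the sector, and harmonic off $(0,\sqrt b]$. Hence
\[
L^{-1}\log|g_n(\sqrt{2L}\,u)|-\mathcal V(u)
\]
is subharmonic in the interior of $\Omega_R$ with this segment removed. It is at most $o(1)$ on the edges, and also on the segment, where $V=w$. On the two circular arcs it is at most $1/2+o(1)$. By the maximum principle, it is bounded by $o(1)$ plus half the harmonic measure of the arcs in $\Omega_R$. That harmonic measure tends to $0$ locally uniformly as $R\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sector}(i)}

By reflection, assume $\lambda\ge1/2$. Let $F_n\in\cA(\theta,M_n)$ satisfy \eqref{fit}, and put $h_n=\log(f_n/\phi)$ on the right tail. For each fixed $R$, the function $h_n$ is analytic and bounded by $n^{o(1)}$ on $S_\theta\cap\{1/R\le|z|/\sqrt{2L}\le R\}$.

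Let $q$ range over a compact subset of $\{q\in(0,1):\ell(q)\le0\}$. Then $p_n=n^{-q+o(1)}$ on $[x_q-1,x_q+1]$, and $|p_n|\le1$ within distance $1$ of the real axis. By \eqref{fit2}, \eqref{radius} and Lemma~\ref{lem:local}, both $|f_n-p_n|$ and $|f_n'-p_n'|$ are at most $n^{-(1+q)/2+o(1)}$ at $x_q$. Divide by $p_n(x_q)$, and use $w(q)<0$ and $p_n'/p_n=O(\sqrt L)$. This gives
\begin{equation}\label{close}
\big|h_n-\log(p_n/\phi)\big|+\big|h_n'-(\log(p_n/\phi))'\big|\le n^{w(q)+o(1)}\quad\text{at }x_q,
\end{equation}
uniformly over the compact set.

\medskip
\noindent{\em Case $r>\rmax(\beta)$.} There is $q_0\in(0,1)$ with $\ell(q_0)=0$. By \eqref{ratio} and \eqref{close}, $h_n(x_{q_0})\to\log(1+\lambda)>0$. They also give $|h_n(x_q)|\le n^{-c}$ for $q\in[q_0/4,q_0/2]$ and some $c>0$. In the variable $z/\sqrt{2L}$, apply the two-constants theorem to a fixed annular sector slit along this last segment. It yields $h_n(x_{q_0})\to0$, a contradiction.

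\medskip
\noindent{\em Case $\rho_\theta(\beta)<r\le\rmax(\beta)$.} Here $\beta<3/4$, so $4r<1$, and $\ell\le0$ on $[0,1]$. By \eqref{ratio}, on $[0,\sqrt{2L}]$,
\[
\log(p_n/\phi)=\lambda T+O(T^2+\eps),\qquad(\log(p_n/\phi))'=\lambda\mu T+O\big(\mu(T^2+\eps)\big).
\]
Lemma~\ref{lem:exp}(d) gives $T^2+\eps\le2W$ there. Set
\[
g_n=h_n'-\mu h_n .
\]
The signal cancels in $g_n$, and \eqref{close} shows that, locally uniformly in $q\in(0,1)$,
\begin{equation}\label{cancel}
|h_n(x_q)-\lambda T(x_q)|+|g_n(x_q)|\le n^{w(q)+o(1)} .
\end{equation}

Fix $\bar q>1$ with $\ell(\bar q)>0$. By Lemma~\ref{lem:exp}(c), $\ell>V_\theta$ on $[4r,\bar q]$. As $V_\theta(q)$ is jointly continuous, there is $\theta'<\theta$ with $\ell>V_{\theta'}$ on this interval. Cauchy's estimates and \eqref{cancel} let us apply Lemma~\ref{lem:extra} to $g_n$ with the angle $\theta'$. So, for some $c>0$,
\[
|(h_n/T)'|=|g_n|/T\le n^{-c}\quad\text{on }[x_{4r},x_{\bar q}] .
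\]
Thus $h_n/T$ changes by $o(1)$ over this interval, whose length is $O(\sqrt L)$. At the left endpoint it tends to $\lambda$, by \eqref{cancel} and $(\ell-w)(4r)=r+1/2-\beta>0$. At the right endpoint it tends to $0$, because $|h_n|\le n^{o(1)}$ and $\ell(\bar q)>0$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Let $\eps=n^{-\beta}$, $P_n=(1-\eps)F_0+\eps G_n$ and $t_n=L^{1/\gamma}$.

\medskip
\noindent{\em One interval in a tail carries a signal.} The squared Hellinger distance from $F_0$ is convex in the mixing weight and vanishes at weight $0$. The assumption on the LRT therefore gives $nH^2(F_0,P_n)\ge n^{\beta'-\beta}$ for large $n$. Let $v=\eps g_n/f_0$, where $g_n$ is now the density of $G_n$. Since $(\sqrt{1-\eps+v}-1)^2\le2\eps^2+2(v\wedge v^2)$ and $n\eps^2\to0$,
\begin{equation}\label{info}
n\int(v\wedge v^2)f_0\ge n^{\beta'-\beta}/3 .
\end{equation}

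For $a>0$ small enough, $1/f_0\le n^{\beta-1/2}$ on $\{|x|\le at_n\}$. As $g_n\le\sup f_0$, this region contributes $o(1)$ to \eqref{info}. For $A'$ large enough, the region $\{|x|\ge A't_n\}$ contributes at most $nG_n(|x|\ge A't_n)=o(1)$.

The function $\log f_0$ is continuous, and its derivative grows at most polynomially at infinity. So the remaining region can be cut into $L^{O(1)}$ intervals, on each of which $\log f_0(\cdot-t)$ varies by at most $1$ for all $|t|\le At_n$. On each of them $v$ varies by a factor of at most $e^2$. One of them, $I_n$, must satisfy
\[
nF_0(I_n)(\bar v\wedge\bar v^2)\ge n^{\beta'-\beta-o(1)},\qquad\bar v:=\eps G_n(I_n)/F_0(I_n).
\]
In particular $\bar v\ge n^{-1/2}\ge2\eps$, so $P_n(I_n)/F_0(I_n)\ge1+\bar v/2$. With $\delta=((\beta'-\beta)\wedge1)/2$, we get for large $n$
\begin{equation}\label{signal}
\sqrt{nP_n(I_n)}-\sqrt{nF_0(I_n)}\ge n^{\delta/2}.
\end{equation}

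\noindent{\em No null reproduces this signal.} Let $F_n\in\cA(\infty,M_n)$ satisfy \eqref{fit}. Passing to a further subsequence and reflecting if necessary, assume $I_n\subset[at_n,A't_n]$. By \eqref{fit2} and $\eps\le n^{-1/2}$, we have $|F_n(I)-F_0(I)|\le n^{-1/2+o(1)}$ for all intervals $I$.

Choose $\eta>0$ such that $f_0\ge n^{-\delta/8}$ on $[\eta t_n,2\eta t_n]$. On that interval, Lemma~\ref{lem:local} and \eqref{radius} give $|f_n-f_0|\le n^{-1/2+o(1)}$. So $h_n=\log(f_n/f_0)$ satisfies $|h_n|\le n^{-1/2+\delta/8+o(1)}$ there.

In the variable $\zeta=\log(z/t_n)$, this interval is a fixed segment. For each fixed $R$ and all large $n$, $h_n$ is analytic and bounded by $n^{o(1)}$ on $\{|\zeta|\le R\}$. This is where we use sectors of every angle. The harmonic measure of the segment in the slit disc tends to $1$ locally uniformly as $R\to\infty$, because planar Brownian motion hits any segment almost surely. Fixing $R$ large, the two-constants theorem gives $|h_n|\le n^{-1/2+\delta/4}$ on $[at_n,A't_n]$. Therefore
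\[
\big|\sqrt{nF_n(I_n)}-\sqrt{nF_0(I_n)}\big|\le\sqrt n\,\sup_{I_n}\big|e^{h_n/2}-1\big|\le n^{\delta/4}.
\]
Together with \eqref{fit}, this contradicts \eqref{signal}. \qed

\subsection{Proof of Theorem~\ref{thm:shape}(i)}

Assume $\lambda\ge1/2$, and let $F_n\in\cS_s$ satisfy \eqref{fit}. Define $\xi_n$ by $\lambda T(\xi_n)=1$. Then $\xi_n/\mu\to\kappa:=(\beta+r)/(2r)$, and $\kappa^2r<1$ because $r>\rmax(\beta)$. By \eqref{ratio}, locally uniformly in $t$,
\[
p_n(\xi_n+t/\xi_n)/\phi(\xi_n)\to\psi(t):=e^{-t}(1+e^{t/\kappa}).
\]
Let $\psi_n(t)=f_n(\xi_n+t/\xi_n)/\phi(\xi_n)$. Since $n\phi(\xi_n)/\xi_n=n^{1-\kappa^2r+o(1)}$ is much larger than $c_n^2$, \eqref{fit} implies that $\int_I\psi_n\to\int_I\psi$ for every bounded interval $I$.

Each $\psi_n$ is unimodal, so $\psi_n(t)$ is at least the smaller of its averages over $[t-\eta,t]$ and $[t,t+\eta]$. Letting $n\to\infty$ and then $\eta\to0$ gives $\liminf\psi_n(t)\ge\psi(t)$ for all $t$.

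Let $m_s$ be the power mean of order $-s$, which is the geometric mean for $s=0$ and the minimum for $s=\infty$. The shape constraint gives $\psi_n(t)\ge m_s(\psi_n(t-d),\psi_n(t+d))$. Integrate this over a bounded interval and apply Fatou's lemma. As the interval is arbitrary and $\psi$ is continuous,
\begin{equation}\label{limitshape}
\psi(t)\ge m_s\big(\psi(t-d),\psi(t+d)\big)\quad\text{for all }t,d .
\end{equation}

If $s=\infty$, then $r>\beta$ and $\kappa<1$. So $\psi$ has a strict global minimum, which contradicts \eqref{limitshape}.

If $s<\infty$, \eqref{limitshape} implies $(\log\psi)''\le s[(\log\psi)']^2$. With $y=e^{t/\kappa}/(1+e^{t/\kappa})$, this reads
\[
y(1-y)\le s(\kappa-y)^2\quad\text{for all }y\in(0,1).
\]
When $\kappa\le1$, this fails as $y\uparrow\kappa$. When $\kappa>1$, \eqref{amgm} shows that it forces $r^2/(\beta^2-r^2)\le s$, that is, $r\le\beta\sqrt{s/(1+s)}$. This contradicts $r>\rho_s^{\rm shape}(\beta)$. \qed

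\end{document}
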